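# First-Order Smooth Planning with Unbiased Bellman Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner with access to a simulator must estimate the value of one state from few samples. For Bellman backups smoothed by optimal transport (OT), Dam (2026) states that $\widetilde O(\varepsilon^{-3})$ oracle calls suffice, using a second-order expansion and a cascade of biased estimates. We give a short proof of this guarantee, in the stronger form $O(\varepsilon^{-2}\log(2/\delta))$, using only a Lipschitz policy gradient. The key step turns unbiased samples of the action values into an unbiased sample of their backup, consuming barely more than one sample on average. Discounting then bounds the expected size of the recursion, and one induction completes the analysis. Our planner replaces the quadratic correction of SecondOrderSmoothCruiser. Some change is necessary, because the printed algorithm exceeds its stated budget whenever the discount is above $1/25$.

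## 1. Introduction

An agent that can simulate its environment often needs only the value $V(s)$ of its current state. In *planning with a generative model*, it submits state–action pairs to an oracle and receives sampled rewards and successors. The aim is to estimate $V(s)$ within $\varepsilon$, with probability at least $1-\delta$, at a cost independent of the number of states. We write $K$ for the number of actions and $\gamma\in[0,1)$ for the discount.

**Sampling a tangent plane.** If the gradient of the backup is a probability vector, one random action gives a sample of its tangent plane. SmoothCruiser (Grill et al., 2019) takes the tangent at a rough estimate of the action values, which we call the *pilot*. The gap between the backup and its tangent is a bias, so the pilot must improve as $\varepsilon$ decreases. This leads to the exponent $4$. Dam (2026) adds a quadratic correction to permit a rougher pilot.

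**A rare correction removes the bias.** We keep the pilot at a fixed accuracy and write the gap as a telescoping series of differences between tangent planes. The term that uses order $n$ samples has size $O(1/n)$. Evaluating it with probability $n^{-3/2}$ adds $O(n^{-1/2})$ to both the second moment of the correction and the expected number of samples. Both sums are small when the series starts at a large constant.

**Result and scope.** We prove the guarantee of Dam's main theorem (Theorem 7.2 there) under its original hypotheses, for every $\gamma\in[0,1)$. Our smaller oracle bound holds on every run. The guarantee is for a modified planner: for the pseudocode as printed, the stated bound is false when $\gamma>1/25$ (Proposition 6.1).

**Contributions.** First, we construct an unbiased estimator of a single backup (Lemma 4.2). Second, we apply it recursively to sample every value iterate with uniformly bounded second moment and expected cost (Lemma 7.1). The planning theorem then follows by averaging. The proof needs no Lipschitz Hessian, variance identity, tolerance schedule, clipping, bias propagation, or union bound over the recursion tree. Its cost recurrence is linear.

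| Planner | Smoothness used | Cost of one sample | Total oracle calls |
|---|---|---|---|
| SmoothCruiser | Lipschitz gradient | $\widetilde O(\varepsilon^{-2})$ | $\widetilde O(\varepsilon^{-4})$ |
| SecondOrderSmoothCruiser, as claimed | Lipschitz Hessian | $\widetilde O(\varepsilon^{-1})$ | $\widetilde O(\varepsilon^{-3})$ |
| **This paper** | Lipschitz gradient | $O(1)$ on average | $O(\varepsilon^{-2}\log(2/\delta))$ |

## 2. Related Work

**Planning from a simulator.** Sparse sampling (Kearns et al., 2002) has a cost independent of the state space but superpolynomial in $1/\varepsilon$. For the hard maximum, Beck et al. (2025) obtain a polynomial bound whose exponent depends on the discount. Belomestny (2026) studies the joint dependence on dimension and horizon.

**Smooth backups.** Sampling an action from the gradient at a pilot is the idea of Grill et al. (2019). The OT backup and its closed form are from Dam (2026). We rederive the little that we need about it.

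**Randomized multilevel Monte Carlo.** Removing bias by randomizing a telescoping series is due to McLeish (2011) and Rhee and Glynn (2015). Blanchet and Glynn (2015) apply it to smooth functions of a mean, and our correction is a variant of theirs. Meunier et al. (2025) use that estimator inside a multilevel fixed-point iteration for entropy-regularized MDPs and obtain polynomial expected cost.

The closest construction is that of Syed and Wang (2023), who nest such estimators to a fixed depth $D$. They reach the rate $\varepsilon^{-2}$, with cost exponential in $D$ and moments of order $2^{D+1}$. We avoid the growth in cost by starting the series at a pilot tangent. We avoid the growth in moments by taking a median of three means. Medians of means (Nemirovsky and Yudin, 1983) and discounting by random termination are classical.

## 3. Background: Regularized Bellman Operators

The state space is an arbitrary measurable space, and the action set $\mathcal A$ has $K$ elements. Each call $\mathrm{Oracle}(s,a)$ produces a fresh pair $(R,Z)$ consisting of a reward in $[0,1]$ and a next state. Given known backups $F_s:\mathbb R^K\to\mathbb R$, measurable in $s$, the value is the bounded solution of
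$$V(s)=F_s(Q_s),\qquad Q_s(a)=\mathbb E[R+\gamma V(Z)].$$
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\|U\|_p=(\mathbb E|U|^p)^{1/p}$.

**Assumption 3.1 (Smooth backup).** There are $L\ge1$ and $b\ge0$ such that, for every $s$:

1. $\nabla F_s(x)$ lies in the simplex $\Delta(\mathcal A)$ for all $x$;
2. $\nabla F_s$ is $L$-Lipschitz in the Euclidean norm;
3. $|F_s(0)|\le b$.

**Value iteration.** By the first condition, $F_s$ is $1$-Lipschitz for $|\cdot|_\infty$. The iteration
$$Q^0=0,\qquad Q^{k+1}_s(a)=\mathbb E[R+\gamma F_Z(Q^k_Z)]$$
is therefore a $\gamma$-contraction in the supremum norm. It preserves the ball of radius $B=(1+b)/(1-\gamma)$, since $1+\gamma(b+B)\le B$. Writing $Q^\infty=Q$, we have
$$|Q^k_s|_\infty\le B,\qquad |Q^k_s-Q^j_s|_\infty\le\gamma^jB\qquad(j\le k\le\infty).\tag{3.1}$$

## 4. Unbiased Backups: General Theory

Fix one backup $F$ satisfying Assumption 3.1, an unknown vector $Q\in\mathbb R^K$, and a number $\sigma\ge1$. A *$\sigma$-sampler for $Q$* is a routine $X$ that, given an action $a$, returns a fresh draw with
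$$\mathbb E X(a)=Q(a),\qquad \|X(a)\|_2\le\sigma.$$
Let $\mathrm{Mean}(X,n)$ be the vector obtained by averaging $n$ draws for each action. Let $\mathrm{Med}(X,n)$ be the coordinatewise median of three independent such vectors. Put $r_n=\sigma\sqrt{K/n}$.

**Lemma 4.1 (Median of three).** *For every $\sigma$-sampler $X$ for $Q$,*
$$\|\mathrm{Mean}(X,n)-Q\|_2\le r_n,\qquad \|\mathrm{Med}(X,n)-Q\|_4\le\tfrac32r_n.$$

*Proof.* See Appendix A.1.

Define the tangent plane at $u$ and the starting sample size by
$$\ell_u(x)=F(u)+\langle\nabla F(u),x-u\rangle,\qquad N=\lceil(16LK\sigma^2)^4\rceil.\tag{4.1}$$

> **Algorithm 1.** $\mathrm{Backup}(F,X,q)$, with pilot $q\in\mathbb R^K$
>
> 1. Draw $A\sim\nabla F(q)$ and set $G=F(q)-q(A)+X(A)$.
> 2. Independently select at most one $n\in\{N,4N,16N,\dots\}$, each with probability $n^{-3/2}$. If none is selected, return $G$.
> 3. Set $u_n=q$ if $n=N$, and $u_n=\mathrm{Med}(X,n)$ otherwise. With fresh draws, set $u_{4n}=\mathrm{Med}(X,4n)$ and $x_n=\mathrm{Mean}(X,n)$.
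> 4. Return $G+n^{3/2}\big(\ell_{u_{4n}}(x_n)-\ell_{u_n}(x_n)\big)$.

The probabilities in line 2 sum to $\frac87N^{-3/2}<1$.

**Lemma 4.2 (One backup from about one draw).** *Let $X$ be a $\sigma$-sampler for $Q$, and let $q$ be an independent random vector with $\|q-Q\|_4\le2r_N$. Then $Y=\mathrm{Backup}(F,X,q)$ satisfies*
$$\mathbb EY=F(Q),\qquad \|Y\|_2\le\sigma+b+2|Q|_\infty+1,$$
*and uses at most $1+1/\sigma$ draws from $X$ in expectation.*

*Proof.* See Appendix A.2.

The coefficient of $\sigma$ in the moment bound is one, and the expected number of draws is close to one. This lets any discount $\gamma<1$ control both quantities in a recursion.

## 5. OT-Smoothed Bellman Aggregators

Fix $\tau,\lambda>0$, a cost matrix $C\in\mathbb R^{K\times K}$, and reference distributions $\mu_s\in\Delta(\mathcal A)$. The backup of Dam (2026) is
$$F^{\rm OT}_s(x)=\max_{\pi\in\Delta(\mathcal A)}\{\langle\pi,x\rangle-\tau W_\lambda(\pi,\mu_s)\},$$
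where
$$W_\lambda(\pi,\mu)=\min_{\Gamma\ge0,\ \Gamma\mathbf 1=\pi,\ \Gamma^\top\mathbf 1=\mu}\ \sum_{i,j}\Gamma_{ij}\big(C_{ij}+\lambda(\log\Gamma_{ij}-1)\big).$$
Write $\eta=\tau\lambda$ and $\|C\|_\infty=\max_{i,j}|C_{ij}|$.

**Proposition 5.1 (Smoothness).** *The OT backup satisfies Assumption 3.1 with $L=\max(1,1/\eta)$ and $b=\eta(1+2\log K)+\tau\|C\|_\infty$.*

*Proof.* See Appendix B.

## 6. SmoothCruiser with Unbiased Backups

### 6.1 Why the sampler must change

Below a constant tolerance, the routine SampleV2 (Dam, 2026, Algorithm 3) calls itself five times, with its tolerance multiplied by $1/\sqrt\gamma$. Steps IV and V of the original complexity proof treat these calls as a constant factor, but the factor is paid at every level.

**Proposition 6.1 (Cost of the printed algorithm).** *For $\gamma\in(0,1)$, SecondOrderSmoothCruiser as printed makes $\Omega\big(\varepsilon^{-2-2\log5/\log(1/\gamma)}\big)$ oracle calls as $\varepsilon\to0$.*

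*Proof.* See Appendix C.3.

This exponent exceeds $3$ for $\gamma>1/25$, and it exceeds $32$ at $\gamma=0.9$. The proposition is not used in our upper bound.

### 6.2 Algorithms

**Parameters.** Set $\sigma=4B/(1-\sqrt\gamma)$ and take $N$ from (4.1). Let $h$ be the least positive integer with $\gamma^h\le1/(2\sqrt N)$, and put
$$T=\frac{(5KN)^{h+1}}{1-\sqrt\gamma}.$$
None of these depends on $\varepsilon$ or $\delta$.

**The sampler.** For each state $s$ we define routines $X^k_s$, starting with $X^0_s(a)=0$. Pilots use depth at most $h$, which keeps their expected cost bounded.

> **Algorithm 2.** $X^{k+1}_s(a)$
>
> 1. Draw $(R,Z)\leftarrow\mathrm{Oracle}(s,a)$.
> 2. With probability $1-\gamma$, return $R$.
> 3. Set $q=\mathrm{Med}\big(X_Z^{\min(k,h)},N\big)$.
> 4. Return $R+\mathrm{Backup}(F_Z,X^k_Z,q)$.

**The planner.** As in SmoothCruiser, we average at the root and apply the backup. A cutoff makes the budget deterministic.

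> **Algorithm 3.** $\mathrm{Plan}(s,\varepsilon,\delta)$
>
> 1. Choose $k\ge1$ with $\gamma^kB\le\varepsilon/2$. Let $m=\lceil32K\sigma^2/\varepsilon^2\rceil$, and let $M$ be the least odd integer with $M\ge8\log(1/\delta)$.
> 2. In each of $M$ independent trials, compute $F_s(\mathrm{Mean}(X^k_s,m))$. If a trial is about to exceed $8KmT$ oracle calls, stop it and record $0$.
> 3. Return the median of the $M$ results.

## 7. Complexity Analysis

**Lemma 7.1 (Bounds uniform in the depth).** *Under Assumption 3.1, for all $k$ and $s$, the routine $X^k_s$ is a $\sigma$-sampler for $Q^k_s$. Each draw makes at most $T$ oracle calls in expectation.*

*Proof.* See Appendix C.1.

**Theorem 7.2 (Worst-case sample complexity).** *Under Assumption 3.1, for every state $s$ and all $\varepsilon,\delta\in(0,1)$,*
$$\Pr\big(|\mathrm{Plan}(s,\varepsilon,\delta)-V(s)|\le\varepsilon\big)\ge1-\delta.$$
*Every run makes at most $c\,\varepsilon^{-2}\log(2/\delta)$ oracle calls, where $c$ depends only on $(K,\gamma,L,b)$.*

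*For the OT backup, $c$ depends only on $(K,\gamma,\lambda,\tau,\|C\|_\infty)$. In particular, $\widetilde O(\varepsilon^{-3})$ calls suffice.*

*Proof.* See Appendix C.2.

## 8. Discussion and Limitations

With unbiased backups, the target accuracy sets only the depth and the number of root samples, and the cost bound for one sample is independent of the depth. The argument needs neither convexity of the backup nor a lower bound on the entries of $\mu_s$.

The rate is optimal for small $\varepsilon$ and $\delta$. With one state and Bernoulli$(p)$ rewards for all actions, $V=(p+F(0))/(1-\gamma)$. Planning then amounts to estimating the bias of a coin, which classically requires order $\varepsilon^{-2}\log(1/\delta)$ tosses.

The constant $T$ grows at least exponentially with the effective horizon $1/(1-\gamma)$, as does the sparse-sampling stage of the earlier smooth planners. The result concerns oracle complexity at fixed smoothing parameters. We make no claim about practical efficiency, the unregularized problem, or the gap-dependent extensions of Dam (2026).

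# Appendix

## A. Unbiased backups

### A.1 Proof of Lemma 4.1

Each coordinate of $\mathrm{Mean}(X,n)$ is unbiased with variance at most $\sigma^2/n$. This gives the first bound.

For the second, let $e_1,e_2,e_3$ be the three independent errors in one coordinate, and let $e$ be their median. At least two of them satisfy $|e_i|\ge|e|$. Hence
$$\mathbb Ee^4\le\mathbb E[e_1^2e_2^2+e_1^2e_3^2+e_2^2e_3^2]\le3\sigma^4/n^2.$$
Since $|v|^4\le K\sum_av(a)^4$, we obtain $\mathbb E|\mathrm{Med}(X,n)-Q|^4\le3r_n^4\le(\tfrac32r_n)^4$. ∎

### A.2 Proof of Lemma 4.2

All sums run over $n\in\{N,4N,16N,\dots\}$, so $\sum_n n^{-1/2}=2/\sqrt N$. For the analysis, generate all the $u_n$ and $x_n$ independently in advance, with $u_N=q$, and set
$$D_n=\ell_{u_{4n}}(x_n)-\ell_{u_n}(x_n).$$
Then $Y=G+W$, where $W=n^{3/2}D_n$ if $n$ is selected and $W=0$ if none is. The selection is independent of the $D_n$. Lemma 4.1 and the hypothesis on $q$ give $\|u_n-Q\|_4\le2r_n$ and $\|x_n-Q\|_2\le r_n$ for every $n$.

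**I. Size of the increments.** The Lipschitz gradient gives $|\ell_u(Q)-F(Q)|\le\frac L2|u-Q|^2$. Therefore
$$\begin{aligned}|\ell_u(x)-\ell_Q(x)|&=\big|\ell_u(Q)-F(Q)+\langle\nabla F(u)-\nabla F(Q),x-Q\rangle\big|\\&\le\tfrac L2|u-Q|^2+L|u-Q|\,|x-Q|.\end{aligned}$$
Take $x=x_n$ and $u\in\{u_n,u_{4n}\}$. By independence, the right side has $\|\cdot\|_2$-norm at most $2Lr_n^2+2Lr_n^2$. Thus
$$\|D_n\|_2\le8Lr_n^2=8LK\sigma^2/n.\tag{A.1}$$

**II. Mean.** Since $A\sim\nabla F(q)$, we have $\mathbb EG=\mathbb E\ell_q(Q)$. By (A.1), $\mathbb E|W|=\sum_n\mathbb E|D_n|<\infty$. Tangent planes are affine, and $x_n$ has mean $Q$ and is independent of $u_n,u_{4n}$. Hence
$$\mathbb EW=\sum_n\mathbb ED_n=\sum_n\big(\mathbb E\ell_{u_{4n}}(Q)-\mathbb E\ell_{u_n}(Q)\big)=F(Q)-\mathbb E\ell_q(Q).$$
The last equality uses $|\mathbb E\ell_{u_n}(Q)-F(Q)|\le2Lr_n^2\to0$. So $\mathbb EY=F(Q)$.

**III. Second moment.** From $|F(q)-q(A)|\le b+2|q|_\infty$ we get
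$$\|G\|_2\le\sigma+b+2|Q|_\infty+4r_N.$$
By (A.1),
$$\mathbb EW^2=\sum_nn^{3/2}\,\mathbb ED_n^2\le128(LK\sigma^2)^2/\sqrt N.$$
As $L,K,\sigma\ge1$, it follows that $4r_N+\|W\|_2\le(4+12)LK\sigma^2N^{-1/4}\le1$. The triangle inequality gives the bound on $\|Y\|_2$.

**IV. Number of draws.** Line 1 uses one draw, and line 3 uses at most $K(3n+12n+n)=16Kn$. The expected total is at most
$$1+\sum_n16Kn^{-1/2}=1+32K/\sqrt N\le1+1/\sigma.\qquad∎$$

## B. OT-smoothed aggregator: proof of Proposition 5.1

Write $\mu=\mu_s$, and let $H$ denote Shannon entropy. The definition of $F^{\rm OT}_s$ is a joint maximization over $\pi$ and $\Gamma$, hence a maximization over all $\Gamma\ge0$ with column sums $\mu$. Such matrices have the form $\Gamma_{ij}=\mu_jp_j(i)$ with arbitrary $p_j\in\Delta(\mathcal A)$. The objective becomes
$$\eta(1+H(\mu))+\sum_j\mu_j\big(\langle p_j,x-\tau C_{\cdot j}\rangle+\eta H(p_j)\big).$$
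Apply the Gibbs formula $\max_p\{\langle p,y\rangle+\eta H(p)\}=\eta\log\sum_ie^{y_i/\eta}$ to each column:
$$F^{\rm OT}_s(x)=\eta(1+H(\mu))+\sum_j\mu_j\,\eta\log\sum_ie^{(x_i-\tau C_{ij})/\eta}.$$
Each function $\eta\log\sum_i e^{(x_i-\tau C_{ij})/\eta}$ has a probability vector $p$ as its gradient. Its Hessian is $(\operatorname{diag}p-pp^\top)/\eta$, which lies between $0$ and $I/\eta$. Averaging over $j$ proves the first two conditions. Setting $x=0$ and using $0\le H(\mu)\le\log K$ proves the third. ∎

## C. Worst-case complexity

### C.1 Proof of Lemma 7.1

Every call makes finitely many calls of smaller depth, so the routines terminate.

**I. Mean and second moment.** We use induction on $k$, the case $k=0$ being trivial. Consider $X^{k+1}_s(a)$ and condition on $(R,Z)$. The induction hypothesis, Lemma 4.1 and (3.1) show that the pilot satisfies
$$\|q-Q^k_Z\|_4\le\tfrac32r_N+\sqrt K\,\gamma^hB\le2r_N,$$
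where we used $B\le\sigma$ and the choice of $h$. Lemma 4.2 therefore applies to $Y=\mathrm{Backup}(F_Z,X^k_Z,q)$.

The output has the law of $R+\xi Y$, where $\xi$ is an independent Bernoulli$(\gamma)$ variable. Removing the conditioning, its mean is
$$\mathbb E[R+\gamma F_Z(Q^k_Z)]=Q^{k+1}_s(a).$$
Since $2+b\le2B$, we also have
$$\|R+\xi Y\|_2\le1+\sqrt\gamma\,(\sigma+b+2B+1)\le\sqrt\gamma\,\sigma+4B=\sigma.$$

**II. Cost.** Let $T_k$ be the supremum over $(s,a)$ of the expected number of oracle calls made by $X^k_s(a)$, so $T_0=0$. Each recursive call is chosen before its own randomness is drawn. Its conditional expected cost is thus at most $T_j$, where $j$ is its depth. Since $\gamma(1+1/\sigma)\le\gamma(2-\sqrt\gamma)\le\sqrt\gamma$, Lemma 4.2 gives
$$T_{k+1}\le1+3KN\,T_{\min(k,h)}+\sqrt\gamma\,T_k.$$
It follows first that $T_k\le(5KN)^k$ for $k\le h$. Substituting this back gives $T_{k+1}\le(5KN)^{h+1}+\sqrt\gamma\,T_k$ for every $k$. Hence $T_k\le T$ for every $k$. ∎

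### C.2 Proof of Theorem 7.2

**I. One trial.** First ignore the cutoff, and let $x=\mathrm{Mean}(X^k_s,m)$. Lemmas 7.1 and 4.1 give $\mathbb E|x-Q^k_s|^2\le\varepsilon^2/32$, and the expected cost is at most $KmT$. By Markov's inequality, $|x-Q^k_s|>\varepsilon/2$ has probability at most $1/8$, and so does exceeding $8KmT$ calls. Outside these two events the trial finishes, and (3.1) yields
$$|F_s(x)-V(s)|\le|x-Q^k_s|_\infty+\gamma^kB\le\varepsilon.$$
Each trial therefore succeeds with probability at least $3/4$.

**II. Confidence and budget.** The median can fail only if at least half of the trials fail. By Hoeffding's inequality, this has probability at most $e^{-M/8}\le\delta$.

The cutoff limits every run to $8KmTM$ calls. Since $m\le33K\sigma^2/\varepsilon^2$ and $M\le8\log(2/\delta)$, we may take $c=2112K^2\sigma^2T$. Proposition 5.1 gives the statement for the OT backup. ∎

### C.3 Proof of Proposition 6.1

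Let $\kappa_0>0$ be the constant tolerance below which SampleV2 enters its fine regime. A call with tolerance $t<\kappa_0$ makes five oracle calls and five recursive calls with tolerance $t/\sqrt\gamma$, apart from the work on its pilot. One of each belongs to the linear term and four to the quadratic term.

A call with tolerance $\varepsilon/\sqrt\gamma<\kappa_0$ therefore costs at least $5^d$, where
$$d=\#\{j\ge1:\varepsilon\gamma^{-j/2}<\kappa_0\}\ge\frac{2\log(\kappa_0/\varepsilon)}{\log(1/\gamma)}-1.$$
The root makes $\Omega(\varepsilon^{-2})$ such calls, which proves the bound. ∎
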